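\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\one}{\boldsymbol 1}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf Uniform Ultimate Boundedness of Semi-Passive Systems under Arbitrary Linear Coupling: A Converse Theorem and the Critical Node Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which real matrices $L=[l_{ij}]$ keep every network of semi-passive systems
\begin{equation}\label{nodes}
\dot x_i=f_i(t,x_i)+u_i,\qquad x_i\in\R^p,\quad i\in\{1,\dots,n\},
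\end{equation}
coupled through
\begin{equation}\label{coupling}
u_i=-\gamma\sum_{j=1}^n l_{ij}x_j,
\end{equation}
globally ultimately bounded, uniformly in the gain $\gamma\ge\gamma_o>0$. The nodes range over all continuous, possibly time-varying systems whose dissipation is radially unbounded. Lazri, Maghenem, Panteley and Lor\'ia \cite{LMPL} obtained such a bound for time-invariant nodes and Laplacians of digraphs with a spanning tree, where the dimension $p$ plays no role. For general matrices it is decisive. Let $p_\star(n)$ be the largest integer $q$ with $q(q+1)/2\le n$. For $p\ge p_\star(n)$, we prove that the property holds if and only if $L$ splits into a diagonally semistable leading block and a diagonally stable follower block. This threshold is exact for every $n$: for each $p<p_\star(n)$, an open set of matrices has the property in dimension $p$, but makes some network of linear strictly passive nodes diverge in dimension $p+1$. Finally, for each fixed $p$, deciding the property is coNP-hard.
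\end{abstract}

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\Sy^q$ for the symmetric $q\times q$ matrices, and $\sym(M):=(M+M^\top)/2$. The rows of $X\in\R^{n\times p}$ are $x_1^\top,\dots,x_n^\top$. For $M=[m_{ij}]\in\R^{n\times n}$ we set $(MX)_i:=\sum_j m_{ij}x_j$ and define $\eta(X),g_M(X)\in\R^n$ by
\[
\eta(X)_i:=|x_i|^2,\qquad g_M(X)_i:=x_i^\top(MX)_i=(MXX^\top)_{ii}.
\]
If $P=\diag(\pi)$, then $\pi^\top g_M(X)=\tr(X^\top\sym(PM)X)$. The smallest entry of $\pi$ is $\underline\pi$. Finally,
\[
p_\star(n):=\Big\lfloor\frac{\sqrt{8n+1}-1}{2}\Big\rfloor=\max\{q\in\mathbb N: q(q+1)/2\le n\}.
\]

\subsection{Diagonal Stability and Matrix Decomposition}

We call $M$ \emph{diagonally semistable} if $\sym(PM)\succeq0$ for some diagonal $P\succ0$, and \emph{diagonally stable} if the first inequality can be made strict. The signs are those suited to $\dot x=-Mx$. Let $\mathcal D_n$ be the set of $n\times n$ matrices that, after relabelling the nodes, take the form
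\begin{equation}\label{blocks}
L=\begin{bmatrix}L_\ell&0\\ B&M_f\end{bmatrix},
\end{equation}
with $L_\ell$ diagonally semistable, $M_f$ diagonally stable, and $B$ arbitrary. Either diagonal block may be absent. The Laplacian of a digraph with a spanning tree belongs to $\mathcal D_n$; see \cite[Section 1.3 and Lemmas 1--2]{LMPL}. Membership can be expressed by linear matrix inequalities.

\begin{lemma}\label{lem:lmi}
$L\in\mathcal D_n$ if and only if there are diagonal matrices $P,P'\succeq0$ such that
\begin{equation}\label{lmi}
\sym(PL)\succeq0,\qquad P+\sym(P'L)\succ0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_\ell$ and $P_f$ certify the two blocks in \eqref{blocks}. Take $P=\diag(sP_\ell,0)$ and $P'=\diag(0,P_f)$. The first inequality holds for every $s>0$. The matrix in the second has diagonal blocks $sP_\ell$ and $\sym(P_fM_f)$, and its other blocks do not depend on $s$. It is thus positive definite for large $s$.

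Conversely, let \eqref{lmi} hold with $P=\diag(\pi)$. Call $i$ a leader if $\pi_i>0$ and a follower otherwise. If $j$ is a follower, the $j$th diagonal entry of $\sym(PL)\succeq0$ vanishes, hence so does its $j$th column. This gives $l_{ij}=0$ for every leader $i$. So $L$ has the form \eqref{blocks}, and $L_\ell$ is diagonally semistable. The follower block of the second inequality is $\sym(P'_fM_f)\succ0$, and its diagonal shows that $P'_f\succ0$.
\end{proof}

\subsection{Damped Matrices}

The next property depends on the node dimension and replaces diagonal stability when that dimension is small.

\begin{definition}
A matrix $M\in\R^{n\times n}$ is \emph{$p$-damped} if there are $\delta,\lambda,C>0$ such that, for every $\beta\ge0$, every $C^1$ curve $X:[0,t_1)\to\R^{n\times p}$ with
\begin{equation}\label{damped}
x_i^\top\dot x_i+g_M(X)_i\le\beta+\delta|X|^2\qquad\forall i
\end{equation}
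satisfies $|X(t)|^2\le C\big(e^{-\lambda t}|X(0)|^2+\beta\big)$ on $[0,t_1)$.
\end{definition}

The $p$-damped matrices form an open set, because $|g_\Delta(X)_i|\le|\Delta||X|^2$ for any perturbation $\Delta$. A diagonally stable matrix is $p$-damped for every $p$. Indeed, if $\sym(PM)\succeq2\delta I$ with $P=\diag(\pi)\succ0$ and $\tr P=1$, then \eqref{damped} gives $\frac{d}{dt}\pi^\top\eta(X)\le2\beta-2\delta|X|^2$.

\subsection{Lossless Motions}

We shall need damped matrices that are not diagonally stable. They are built from vectors $v_i,w_i\in\R^q$ and weights $\pi_i>0$, $i\le n$, such that
\begin{equation}\label{frame}
\operatorname{span}\{v_iv_i^\top\}=\Sy^q,\qquad \sum_i\pi_i\sym(v_iw_i^\top)=0,\qquad\sum_i\pi_i=1 .
\end{equation}
Let $V$ and $W$ have rows $v_i^\top$ and $w_i^\top$, and let $P=\diag(\pi)$. To these data we attach the equations
\begin{equation}\label{lossless}
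v_i^\top\dot Z\,v_i=-2\,v_i^\top Z\,w_i\qquad\forall i,\qquad Z(t)\in\Sy^q .
\end{equation}
They describe $Z=GG^\top$ along motions $X=VG$ in which neither the nodes nor the coupling dissipate energy. The node dimension enters only through $\operatorname{rank}Z\le p$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:damped}
Let \eqref{frame} hold.
\begin{enumerate}[label=(\alph*)]
\item There is a matrix $M$, computable in polynomial time from rational data, such that $MV=W$ and $\sym(PM)$ is positive semidefinite with kernel $\operatorname{range}V$.
\item Suppose that $Z\equiv0$ is the only bounded solution of \eqref{lossless} on $\R$ whose values are positive semidefinite of rank at most $p$. Then every $M$ with the properties in (a) is $p$-damped.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:frame}
Let $q\ge2$ and $n=q(q+1)/2$. There are data satisfying \eqref{frame}, with $w_i=\Omega_iv_i$ and $\Omega_i$ skew-symmetric, for which every bounded solution of \eqref{lossless} on $\R$ is a constant multiple of $I_q$.
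\end{lemma}

\section{Problem formulation}

Let $L\in\R^{n\times n}$ be arbitrary. If $F(t,X)$ has rows $f_i(t,x_i)^\top$, the network \eqref{nodes}--\eqref{coupling} reads
\begin{equation}\label{closed}
\dot X=F(t,X)-\gamma LX .
\end{equation}
Solutions need not be unique. The following properties, taken from \cite{LMPL}, refer to all maximal solutions and all initial times $t_o\ge0$, and include existence for all $t\ge t_o$.

\begin{enumerate}[label={(P\arabic*)},leftmargin=*]
\item\label{P1} \textit{Global Uniform Boundedness.} For all $\gamma_o,r_o>0$ there is $R$ such that $\gamma\ge\gamma_o$ and $|X(t_o)|\le r_o$ imply $|X(t)|\le R$ for $t\ge t_o$.
\item\label{P2} \textit{Global Uniform Ultimate Boundedness.} For each $\gamma_o>0$ there is $r$ with the following property. For each $r_o>0$ there is $T$ such that $\gamma\ge\gamma_o$ and $|X(t_o)|\le r_o$ imply $|X(t)|\le r$ for $t\ge t_o+T$.
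\end{enumerate}

For the system \eqref{nodes}, a semi-passivity inequality $\dot V_i\le2u_i^\top x_i-H_i(x_i)$ \cite{Pog} that holds for all $u_i$ forces $\nabla V_i=2x_i$. It is therefore a condition on $x_i^\top f_i$. We use two versions of it.

\begin{assumption}[Radially unbounded dissipation]\label{A1}
The maps $f_i:\R_{\ge0}\times\R^p\to\R^p$ are continuous, and there are $b\ge0$ and $\psi\in\mathcal K_\infty$ such that $\xi^\top f_i(t,\xi)\le b-\psi(|\xi|)$ for all $i,t,\xi$.
\end{assumption}

\begin{assumption}[The nodes of \cite{LMPL}]\label{A2}
The maps $f_i$ are continuous and independent of $t$, and $\xi^\top f_i(\xi)<0$ outside some ball.
\end{assumption}

Let $\mathcal U_{n,p}$ be the set of matrices $L$ for which \ref{P2} holds for \emph{all} nodes of dimension $p$ that satisfy Assumption \ref{A1}. Define $\mathcal U^o_{n,p}$ likewise, with Assumption \ref{A2}. The problem is to describe these sets and their dependence on $p$.

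\begin{remark}
Boundedness for Laplacian coupling is studied in \cite{PL,LPL,LMPL}. The proof in \cite{LMPL} rests on the decomposition \eqref{blocks}, and a footnote there reduces the problem to $p=1$. We ask whether the decomposition is necessary, and whether this reduction survives for other matrices. Diagonal stability is a classical \emph{sufficient} condition for the stability of interconnected passive systems \cite{MH,AS,Kus}.
\end{remark}

\begin{remark}
The closest converse results that we know come from robust control. Diagonal scalings are exact for time-varying operator uncertainty \cite{Sha}, and for the structured singular value after the dimension is enlarged \cite{BFKT,BGH}. Troeng \cite{Tro} derives exactness for a small number of blocks from low-rank solutions of semidefinite programs. His counterexamples, like those in \cite{PD}, force a matrix to be a multiple of the identity. We borrow both ideas. However, those results concern stability margins, whereas Laplacians have no margin, and \eqref{blocks} separates matrices on the stability boundary. Also, those counterexamples exclude only constant perturbations. Here we must exclude every motion of every nonlinear, time-varying network of lower dimension, which is the role of Lemmas \ref{lem:damped} and \ref{lem:frame}.
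\end{remark}

\section{Main results}

\subsection{The Converse Theorem}

\begin{theorem}[Uniform ultimate boundedness]\label{thm1}
If $p\ge p_\star(n)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $L\in\mathcal U_{n,p}$.
\item There is a common bound on the equilibria of all networks \eqref{closed} with $\gamma\ge1$ and smooth time-invariant nodes satisfying $\xi^\top f_i(\xi)\le2-|\xi|^2$.
\item $L\in\mathcal D_n$.
\end{enumerate}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) hold for every $p\ge1$.
\end{theorem}

\begin{proof}
Parts 1 and 2 prove (iii)$\Rightarrow$(i) by the cascade argument of \cite{LMPL}. Of $M_f$ they use only that it is $p$-damped. Split $X$ into $X_\ell$ and $X_f$ according to \eqref{blocks}, and let $\gamma\ge\gamma_o$ and $|X(t_o)|\le r_o$.

\smallskip\noindent 1) \textit{The leading block.}
Let $\sym(\diag(\pi)L_\ell)\succeq0$, with positive weights of sum one, and let $S:=\pi^\top\eta(X_\ell)$. Some leader has $|x_i|^2\ge S$, so
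\[
\dot S\le2b-2\underline\pi\,\psi(\sqrt S).
\]
Define $\sigma$ by $2\underline\pi\psi(\sqrt\sigma)=2b+1$. Then $\dot S\le-1$ whenever $S\ge\sigma$, and $S(t)\le\max\{\sigma,r_o^2-(t-t_o)\}$. Hence $|X_\ell|^2\le R_\ell^2:=\max\{\sigma,r_o^2\}/\underline\pi$ for $t\ge t_o$, and $|X_\ell|^2\le r_\ell^2:=\sigma/\underline\pi$ for $t\ge t_o+r_o^2$.

\smallskip\noindent 2) \textit{The follower block.}
Suppose that $|X_\ell|\le\rho$ for $t\ge t_1$, and let a prime denote the derivative in $s=\gamma(t-t_1)$. Every follower satisfies
\[
x_i^\top x_i'+g_{M_f}(X_f)_i\le\frac b{\gamma_o}+|B|\rho|X_f|\le\beta(\rho)+\delta|X_f|^2,
\]
where $\beta(\rho):=b/\gamma_o+|B|^2\rho^2/(4\delta)$. Since $M_f$ is $p$-damped,
\[
|X_f(t)|^2\le C\big(e^{-\lambda\gamma_o(t-t_1)}|X_f(t_1)|^2+\beta(\rho)\big).
\]
The choice $(t_1,\rho)=(t_o,R_\ell)$ gives $|X_f|^2\le R_f^2:=C(r_o^2+\beta(R_\ell))$. So solutions exist for all $t\ge t_o$, and \ref{P1} holds. The choice $(t_1,\rho)=(t_o+r_o^2,r_\ell)$ gives $|X_f|^2\le1+C\beta(r_\ell)$ as soon as $Ce^{-\lambda\gamma_o(t-t_1)}R_f^2\le1$. This is \ref{P2}.

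\smallskip\noindent 3) \textit{(i) implies (ii).}
Suppose that there are networks $(F^k,\gamma_k)$ as in (ii), with equilibria $X^k$ such that $|X^k|\to\infty$. Take a sequence $(k_m)_{m\ge0}$ in which each index occurs infinitely often. Set $F(t,\cdot):=F^{k_m}$ for $t\in[m^2,m^2+2m]$, and interpolate linearly in $t$ across the gaps. These nodes satisfy Assumption \ref{A1}. For each $k$, the constant $X^k$ solves \eqref{closed} with $\gamma=\gamma_k$ on arbitrarily long intervals. Then \ref{P2} with $\gamma_o=1$ gives $|X^k|\le r$ for all $k$, a contradiction.

\smallskip\noindent 4) \textit{From equilibria to a semidefinite program.}
Assume (ii), and define
\[
\mathcal F_\gamma:=\big\{Y\in\Sy^n:\ Y\succeq0,\ \big((I+\gamma L)Y\big)_{ii}\le1\ \ \forall i\big\}.
\]
If $XX^\top\in\mathcal F_\gamma$, then $X$ is an equilibrium of a network as in (ii). To see this, fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put
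\[
c_i:=x_i+\gamma(LX)_i,\qquad f_i(\xi):=-\xi+\chi(\xi^\top c_i)\,c_i .
\]
Then $\xi^\top f_i(\xi)\le2-|\xi|^2$, and $f_i(x_i)=\gamma(LX)_i$ because $x_i^\top c_i\le1$. Thus there is $K$ such that
\begin{equation}\label{lowrank}
\tr Y\le K\quad\text{for all }\gamma\ge1\text{ and all }Y\in\mathcal F_\gamma\text{ of rank at most }p .
\end{equation}

\smallskip\noindent 5) \textit{Removing the rank constraint.}
Only this part uses $p\ge p_\star(n)$. Suppose that $\mathcal F_\gamma$ is unbounded for some $\gamma\ge1$. Normalising a divergent sequence gives a nonzero $Y\succeq0$ with $((I+\gamma L)Y)_{ii}\le0$ for all $i$. The numbers $h_i:=((I+2\gamma L)Y)_{ii}\le-Y_{ii}$ are then non-positive and not all zero. By Lemma \ref{lem:BP}, some $Y'\succeq0$ of rank at most $p$ yields the same numbers. It is nonzero and all its positive multiples lie in $\mathcal F_{2\gamma}$, which contradicts \eqref{lowrank}.

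So $\mathcal F_\gamma$ is compact. Given $Y\in\mathcal F_\gamma$, consider the matrices $Y'\succeq0$ for which $(I+\gamma L)Y'$ and $(I+\gamma L)Y$ have the same diagonal. They form a compact convex subset of $\mathcal F_\gamma$, on which the trace is maximal at an extreme point. That point has rank at most $p$ by Lemma \ref{lem:BP}. Therefore
\begin{equation}\label{allrank}
\tr Y\le K\qquad\forall\gamma\ge1,\quad\forall Y\in\mathcal F_\gamma .
\end{equation}

\smallskip\noindent 6) \textit{Duality and the high-gain limit.}
The matrix $Y=0$ satisfies the $n$ scalar constraints of $\mathcal F_\gamma$ strictly. By \eqref{allrank} and Lagrange duality, there is a diagonal $P_\gamma\succeq0$ such that
\[
\tr Y+\tr P_\gamma-\tr\big(P_\gamma(I+\gamma L)Y\big)\le K\qquad\forall Y\succeq0 .
\]
Equivalently,
\begin{equation}\label{dual}
\tr P_\gamma\le K,\qquad P_\gamma+\gamma\sym(P_\gamma L)\succeq I .
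\end{equation}
Choose $\gamma_k\to\infty$ such that $P_{\gamma_k}$ converges, say to $P$. Dividing \eqref{dual} by $\gamma_k$ gives $\sym(PL)\succeq0$ in the limit. For large $k$, the matrix $P':=\gamma_kP_{\gamma_k}$ satisfies $P+\sym(P'L)\succeq I+P-P_{\gamma_k}\succ0$. Lemma \ref{lem:lmi} now yields (iii).
\end{proof}

\begin{corollary}[Uniform boundedness]\label{cor:cascade}
Let $p\ge1$, and let $L$ have the form \eqref{blocks} with $L_\ell$ diagonally semistable and $M_f$ $p$-damped. Under Assumption \ref{A1}, both \ref{P1} and \ref{P2} hold, with bounds that depend on the $f_i$ only through $b$ and $\psi$. If there is no leading block, it suffices that the $f_i$ be continuous with $\xi^\top f_i(t,\xi)\le b$.
\end{corollary}

\begin{proof}
This is what parts 1 and 2 above establish. Part 2 does not use $\psi$.
\end{proof}

The next statement explains why the dimension is immaterial for Laplacians.

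\begin{corollary}[Cooperative coupling]
Let $l_{ij}\le0$ for all $i\ne j$. Then, for every $p\ge1$, $L\in\mathcal U_{n,p}$ if and only if $L\in\mathcal D_n$.
\end{corollary}

\begin{proof}
For $Y\in\mathcal F_\gamma$, let $y_i:=\sqrt{Y_{ii}}$. Since $Y_{ij}\le y_iy_j$, we have $(Lyy^\top)_{ii}\le(LY)_{ii}$. So $yy^\top$ lies in $\mathcal F_\gamma$ and has the same trace as $Y$. Hence \eqref{lowrank} implies \eqref{allrank} without part 5.
\end{proof}

\begin{remark}
The growth of $\psi$ cannot be dropped from Assumption \ref{A1}. Take $p=\gamma=1$ and $L=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\in\mathcal D_2$. Let
\[
x_2(t):=\sqrt{1+2t},\qquad x_1:=\frac1{x_2}+\frac{x_2}{1+x_2^2},\qquad c:=\dot x_1+x_1+x_2 .
\]
Since $\dot x_1\le0$ and $0<x_1\le2/x_2$, we have $x_1c\le6$. This unbounded curve thus solves \eqref{closed} for $f_1(t,\xi)=-\xi+\chi(\xi c(t)/6)c(t)$ and $f_2(\xi)=-\xi/(1+\xi^2)$, both of which dissipate outside a fixed ball.
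\end{remark}

\subsection{The Critical Dimension}

\begin{theorem}[Strict hierarchy]\label{thm2}
Let $1\le p<p_\star(n)$. There is a nonempty open set $\mathcal O\subset\R^{n\times n}$ such that the following hold for every $L\in\mathcal O$.
\begin{enumerate}[label=(\alph*)]
\item In dimension $p$, properties \ref{P1} and \ref{P2} hold for all continuous nodes with $\xi^\top f_i(t,\xi)$ bounded above. This includes all nodes satisfying Assumption \ref{A1} or Assumption \ref{A2}.
\item In dimension $p+1$, for every $\gamma>0$ there are linear nodes $f_i(\xi)=F_i\xi$, with $\sym(F_i)\prec0$, for which \eqref{closed} has an exponentially growing solution.
\end{enumerate}
Consequently, for every $n$,
\[
\mathcal U_{n,1}\supsetneq\mathcal U_{n,2}\supsetneq\dots\supsetneq\mathcal U_{n,p_\star(n)}=\mathcal U_{n,p_\star(n)+1}=\dots=\mathcal D_n .
\]
\end{theorem}

\begin{proof}
1) \textit{A matrix that is damped in dimension $p$.}
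Let $q:=p+1$, so that $q(q+1)/2\le n$. Take the data of Lemma \ref{lem:frame}. Complete them to $n$ indices with $v_i=w_i=0$, $\Omega_i=0$ and any positive weights, and normalise $\pi$ again. This preserves \eqref{frame} and \eqref{lossless}. A nonzero multiple of $I_q$ has rank greater than $p$, so Lemma \ref{lem:damped} gives a $p$-damped matrix $M$ with $MV=W$. By openness, $L_o:=M-2\epsilon I$ is $p$-damped for some $\epsilon>0$, and so are all nearby matrices. Corollary \ref{cor:cascade} gives (a) for them.

\smallskip\noindent 2) \textit{Divergence in dimension $p+1$.}
Let $F_i:=\Omega_i-\epsilon I_q$. Then
\[
F_iv_i-(L_oV)_i=w_i-\epsilon v_i-w_i+2\epsilon v_i=\epsilon v_i .
\]
So the linear network with matrix $L_o$ and $\gamma=1$ has the eigenvalue $\epsilon$, with eigenvector $V$. An eigenvalue with positive real part persists for $L$ near $L_o$. For any other gain, use the nodes $\gamma F_i$. This proves (b).

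\smallskip\noindent 3) \textit{The chain of inclusions.}
If $f_i$ satisfies Assumption \ref{A1} in dimension $p$, then $(\xi,\zeta)\mapsto(f_i(t,\xi),-\zeta)$ satisfies it in dimension $p+1$, with $\psi(s)$ replaced by $\min\{\psi(s/2),s^2/4\}$. Solutions of the smaller network extend by $\zeta_i\equiv0$. Thus $\mathcal U_{n,p+1}\subset\mathcal U_{n,p}$. Strictness follows from (a) and (b), and the equalities follow from Theorem \ref{thm1}.
\end{proof}

\begin{example}
Scalar nodes already fail to represent the general case when $n=3$. Consider a negative-feedback ring at the secant bound of \cite{AS}, with unequal time constants:
\[
M=\begin{bmatrix}1&2&0\\0&1&2\\4&0&2\end{bmatrix},\qquad P=\tfrac15\diag(2,2,1),\qquad\sym(PM)=\tfrac25\one\one^\top .
\]
Let $v_1,v_2,v_3\in\R^2$ be unit vectors with sum zero, and let $W=MV$. Then \eqref{frame} holds and $w_i\perp v_i$. In the variables $z_i=v_i^\top Zv_i$, equations \eqref{lossless} are
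\[
\dot z_1=2(z_2-z_3),\qquad\dot z_2=2(z_3-z_1),\qquad\dot z_3=4(z_1-z_2).
\]
They conserve $\alpha=2z_1+2z_2+z_3$ and $\alpha'=2z_1^2+2z_2^2+z_3^2$. If $Z$ has rank at most one, then $2\sum z_i^2=(\sum z_i)^2$, that is, $\alpha'+z_3^2=(\alpha+z_3)^2/4$. Hence $z_3$ is constant. The equations then force $z_1=z_2=z_3$, and the rank condition gives $z=0$. So $M$ is $1$-damped. By the proof above, for small $\epsilon>0$ the matrix $M-2\epsilon I$ bounds every scalar network, yet it destabilises three damped planar rotations.
\end{example}

The same threshold governs the nodes of \cite{LMPL}.

\begin{corollary}[Time-invariant nodes]\label{cor:auto}
The interior of $\mathcal U^o_{n,p}$ equals the set of diagonally stable matrices if and only if $p\ge p_\star(n)$.
\end{corollary}

\begin{proof}
Diagonally stable matrices are $p$-damped, so they are interior points by Corollary \ref{cor:cascade}. If $p<p_\star(n)$, the matrices of Theorem \ref{thm2} are interior points too, and by (b) they are not diagonally stable.

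Now let $p\ge p_\star(n)$, and suppose that $L$ is not diagonally stable. It suffices to show that $L':=L-\epsilon I\notin\mathcal U^o_{n,p}$ for every $\epsilon>0$. Lemma \ref{lem:BBP} gives a nonzero $Y\succeq0$ with $(L'Y)_{ii}<0$ on $J:=\{i:Y_{ii}>0\}$. Apply Lemma \ref{lem:BP} to the principal submatrices indexed by $J$. This yields a nonzero $X\in\R^{n\times p}$ such that $g_{L'}(X)_i<0$ whenever $x_i\neq0$.

Among all such $X$, choose one with the fewest zero rows. If $x_j=0$ and $(L'X)_j\ne0$, we could replace $x_j$ by $-s(L'X)_j$ with small $s>0$, contrary to this choice. So, for small $\lambda>0$, each vector $c_i:=(L'X)_i+\lambda x_i$ satisfies either $x_i^\top c_i<0$ or $x_i=c_i=0$. In the first case let
\[
F_i:=|x_i|^{-2}\big((x_i^\top c_i)I+c_ix_i^\top-x_ic_i^\top\big),
\]
and in the second let $F_i:=-I$. Then $\sym(F_i)\prec0$ and $F_ix_i=c_i$. Hence $e^{\lambda t}X$ solves the network with matrix $L'$ and $\gamma=1$.
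\end{proof}

\begin{remark}
We do not determine which boundary points belong to $\mathcal U^o_{n,p}$. In particular, for Laplacians and dissipation that is not radially unbounded, the theorem of \cite{LMPL} does not follow from Theorem \ref{thm1}.
\end{remark}

\subsection{Nodes of Fixed Dimension}

For $p\ge p_\star(n)$, membership in $\mathcal U_{n,p}$ is the convex condition \eqref{lmi}. When $p$ is fixed and $n$ grows, it encodes a combinatorial problem. The encoding follows the idea of Saxe's reduction for graph embeddings \cite{Saxe}.

\begin{theorem}[Hardness]\label{thm3}
For each fixed $p\ge1$, it is coNP-hard to decide, given $n$ and a rational matrix $L$, whether $L\in\mathcal U_{n,p}$.
\end{theorem}

\begin{proof}
The NP-complete problem \textsc{Partition} \cite{Karp} asks whether given positive integers $a_1,\dots,a_m$ admit signs with $\sum_j\pm a_j=0$.

\smallskip\noindent 1) \textit{Orthogonality constraints.}
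Let $q:=m+p-1$, let $e_j$ be the standard basis of $\R^q$, and put $a:=\sum_{j\le m}a_je_j$. Consider the following pairs $(\alpha,\alpha')$:
\[
(e_1+e_j,\,e_1-e_j)\ \ (2\le j\le q),\qquad(e_j,e_k)\ \ (j<k,\ k>m),\qquad(a,a).
\]
Let $G\in\R^{q\times p}$ have rows $\xi_j^\top$. The equations $\alpha^\top GG^\top\alpha'=0$ say that all $\xi_j$ have the same length, that each of the last $p-1$ is orthogonal to all the others, and that $\sum_{j\le m}a_j\xi_j=0$. If $G\ne0$, the first $m$ rows must lie on a line. So a nonzero solution $G$ exists exactly when a partition exists.

\smallskip\noindent 2) \textit{The matrix.}
As pairs $(v_i,w_i)$ take all $(e_j,0)$, all $(e_j+e_k,0)$ with $j<k$, and both $(\alpha,\alpha')$ and $(\alpha,-\alpha')$ for each pair listed above. Let $N$ be their number. With $\pi_i=1/N$, condition \eqref{frame} holds. Compute $M$ by Lemma \ref{lem:damped}(a), and set
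\[
L:=\begin{bmatrix}0&0\\-I_N&M\end{bmatrix}.
\]
This takes polynomial time.

Suppose that there is no partition. Subtracting the equations \eqref{lossless} for $(\alpha,\alpha')$ and $(\alpha,-\alpha')$ gives $\alpha^\top Z(t)\alpha'=0$. By part 1, a solution with positive semidefinite values of rank at most $p$ must vanish. So $M$ is $p$-damped, and $L\in\mathcal U_{2N,p}$ by Corollary \ref{cor:cascade}.

Suppose that there is a partition. Take a nonzero solution $G$, scaled so that $X_*:=VG$ has norm one. Then $g_M(X_*)_i=v_i^\top GG^\top w_i=0$ for all $i$. Let $X$ have blocks $X_\ell=X_*$ and $X_f=\gamma X_*$. The quantity $|x_i|^2+\gamma g_L(X)_i$ is at most $1$ for the leaders and is $0$ for the followers. Thus $XX^\top\in\mathcal F_\gamma$, while $|X|\ge\gamma$. By part 4 of the proof of Theorem \ref{thm1}, statement (ii) fails, so $L\notin\mathcal U_{2N,p}$.
\end{proof}

\section*{Appendix}

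The first result is due to Barvinok \cite{Bar} and Pataki \cite{Pat}, and the second to Barker, Berman and Plemmons \cite{BBP}.

\begin{lemma}\label{lem:BP}
A nonempty set of positive semidefinite matrices defined by at most $n$ affine equations has extreme points, and each of them has rank at most $p_\star(n)$.
\end{lemma}

\begin{lemma}\label{lem:BBP}
A matrix $L$ is diagonally stable if and only if $LY$ has a positive diagonal entry for every nonzero $Y\succeq0$.
\end{lemma}

In the two proofs below, let $\mathcal V(Z):=(v_i^\top Zv_i)_{i\le n}$. This map is injective on $\Sy^q$ when the $v_iv_i^\top$ span $\Sy^q$. In that case, choose $\Gamma\in\R^{n\times n}$ such that
\begin{equation}\label{Gamma}
\sym(v_iw_i^\top)=\sum_j\Gamma_{ij}\,v_jv_j^\top\qquad\forall i .
\end{equation}
Then \eqref{lossless} is the equation $\dot z=-2\Gamma z$ for $z=\mathcal V(Z)$.

\begin{proof}[Proof of Lemma \ref{lem:damped}]
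1) \textit{Construction of $M$.}
By \eqref{frame}, $V$ has full column rank. Define
\[
V^+:=(V^\top V)^{-1}V^\top,\quad\Pi:=I-VV^+,\quad H:=PWV^+,\quad A:=H-H^\top\Pi .
\]
Then $AV=PW$. Since $VV^+$ is symmetric,
\[
A+A^\top=VV^+H+H^\top VV^+=(V^+)^\top\big(V^\top PW+W^\top PV\big)V^+=0 .
\]
So $M:=P^{-1}(\Pi+A)$ satisfies $MV=W$ and $\sym(PM)=\Pi$. This proves (a).

\smallskip\noindent 2) \textit{Contraction over a long interval.}
Let $M$ be any matrix as in (a), so that $\sym(PM)\succeq\mu\Pi$ for some $\mu>0$. Write $g=g_M$ and $S=\pi^\top\eta(X)$. For $G\in\R^{q\times p}$ we have
\begin{equation}\label{onkernel}
\eta(VG)=\mathcal V(GG^\top),\qquad g(VG)=\Gamma\,\eta(VG).
\end{equation}
The set $\mathcal E$ of all vectors $\mathcal V(GG^\top)$ is closed, because $\mathcal V$ is linear and injective.

We claim that there are $\epsilon,\tau>0$ such that every $C^1$ curve on $[0,\tau]$ with $S(0)\le1$ and $x_i^\top\dot x_i+g(X)_i\le\epsilon$ for all $i$ has $S(\tau)\le1/2$.

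Otherwise, for each $m\ge2$ there is a counterexample with $\tau=2m^2$ and $\epsilon=m^{-3}$. Put $d_i:=\epsilon-x_i^\top\dot x_i-g(X)_i\ge0$ and $D:=\pi^\top(g(X)+d)$. Then
\[
\tfrac{d}{dt}\eta(X)=-2g(X)-2d+2\epsilon\one,\qquad\dot S=2\epsilon-2D,\qquad D\ge\mu|\Pi X|^2+\pi^\top d .
\]
As $2\epsilon\tau=4/m$, we get $1/2-4/m\le S\le1+4/m$ on $[0,\tau]$, and $\int_0^\tau D\le2$. Among $m$ consecutive subintervals of length $2m$, one has $\int D\le2/m$. Translate it to $[-m,m]$ and call the resulting curve $X^m$.

The curves $X^m$ are uniformly bounded. On each compact interval, $\Pi X^m$ and $d$ tend to zero in $L^1$. Since $X^m-\Pi X^m=V(V^+X^m)$, it follows from \eqref{onkernel} that
\[
\tfrac{d}{dt}\eta(X^m)+2\Gamma\eta(X^m)\to0,\qquad\operatorname{dist}\big(\eta(X^m),\mathcal E\big)\to0
\]
in $L^1$ on compact intervals. Pass to a subsequence along which $\eta(X^m(0))$ converges. By variation of constants, $\eta(X^m)$ converges locally uniformly to a solution $z$ of $\dot z=-2\Gamma z$ on $\R$. This solution takes values in $\mathcal E$ and satisfies $1/2\le\pi^\top z\le1$. Hence $\mathcal V^{-1}(z)$ is a bounded nonzero solution of \eqref{lossless}, positive semidefinite and of rank at most $p$. This contradicts the hypothesis and proves the claim.

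\smallskip\noindent 3) \textit{Iteration.}
Let $\kappa:=\min\{\epsilon/4,(\ln2)/(2\tau)\}$ and $\delta:=\kappa\underline\pi$. Consider a curve satisfying \eqref{damped}, a time $s$, and any $\rho>0$ with $\rho\ge\max\{S(s),\beta/\kappa\}$. The right-hand side of \eqref{damped} is at most $\kappa(\rho+S)$, so $\dot S\le2\kappa(\rho+S)$. Therefore $\rho+S\le4\rho$ on $[s,s+\tau]$, as far as the curve is defined. On that interval, the right-hand side of \eqref{damped} is thus at most $\epsilon\rho$. The claim, applied to $X/\sqrt\rho$, gives $S(s+\tau)\le\rho/2$.

By induction, $S(k\tau)\le\rho_k:=\max\{2^{-k}S(0),\beta/\kappa\}$, and $S\le3\rho_k$ on $[k\tau,(k+1)\tau]$. If $\rho_k=0$, this follows by letting $\rho\downarrow0$. So $S(t)\le6\cdot2^{-t/\tau}S(0)+3\beta/\kappa$, and $M$ is $p$-damped.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Treat the pairs $(v_i,\Omega_i)$ as free parameters, with $w_i=\Omega_iv_i$. Where the $n$ matrices $v_iv_i^\top$ form a basis of $\Sy^q$, the matrix $\Gamma$ in \eqref{Gamma} is unique and is a rational function of these parameters. Taking traces in \eqref{Gamma} gives $\Gamma\mathcal V(I_q)=0$. The second condition in \eqref{frame} means $\pi^\top\Gamma=0$. It therefore suffices to find parameters for which $\Gamma$ has a positive left null vector and $n$ distinct real eigenvalues. Indeed, the solutions of $\dot z=-2\Gamma z$ that are bounded on $\R$ are then the constant multiples of $\mathcal V(I_q)$.

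\smallskip\noindent 1) \textit{A point with nonzero leading minors.}
Let $y_1,\dots,y_q$ be an orthogonal basis with distinct squared lengths $s_j$. Index the nodes by the single indices $j$ and the pairs $jk$ with $j<k$. Set
\[
v_j=y_j,\quad v_{jk}=y_j+y_k,\qquad w_1=0,\quad w_j=2y_1\ (j\ge2),\quad w_{jk}=2(s_ky_j-s_jy_k).
\]
Each $w$ is orthogonal to its $v$, so it equals $\Omega v$ with $\Omega=(wv^\top-vw^\top)/|v|^2$. The matrices $E_j:=v_jv_j^\top$ and $E_{jk}:=v_{jk}v_{jk}^\top$ form a basis of $\Sy^q$, and
\begin{align*}
\sym(v_jw_j^\top)&=E_{1j}-E_1-E_j\qquad(j\ge2),\\
\sym(v_{jk}w_{jk}^\top)&=(s_k-s_j)E_{jk}+(s_j+s_k)(E_j-E_k).
\end{align*}
Order the nodes as follows: $j$ and $1j$, for $j=2,\dots,q$ in turn; then the pairs $jk$ with $j\ge2$; and last the index $1$. Without its last row and column, $\Gamma$ is block lower triangular. Its diagonal blocks are the matrices
\[
\begin{bmatrix}-1&1\\-(s_1+s_j)&s_j-s_1\end{bmatrix},
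\]
of determinant $2s_1$, followed by the scalars $s_k-s_j\ne0$. So the leading principal minors of orders $1,\dots,n-1$ are nonzero.

\smallskip\noindent 2) \textit{A positive left null vector.}
Relabelling the parameters permutes the rows and columns of $\Gamma$ simultaneously. By part 1, no principal minor of order less than $n$ vanishes identically. Choose parameters at which none of them vanishes. Then $\Gamma$ has rank $n-1$, and its adjugate is $\mathcal V(I_q)\nu^\top$ for some $\nu$ with $\nu^\top\Gamma=0$. The diagonal entries of the adjugate are principal minors of order $n-1$, so every $\nu_i$ is nonzero.

Multiplying $\Omega_i$ by a nonzero scalar multiplies the $i$th row of $\Gamma$ by that scalar, and the minors remain nonzero. After changing some signs, we may assume that all $\nu_i$ are positive.

\smallskip\noindent 3) \textit{Real eigenvalues.}
We use the scaling of Fisher and Fuller \cite{FF}. Let $m_k\neq0$ be the leading principal minor of order $k<n$, with $m_0=1$. Replace $\Omega_i$ by $\theta^i\Omega_i$, where $\theta>0$ is small. The new matrix $\Gamma_\theta$ has the positive left null vector $(\nu_i\theta^{-i})_i$, and
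\[
\det(\zeta I-\Gamma_\theta)=\sum_{k=0}^{n-1}(-1)^k\theta^{k(k+1)/2}\big(m_k+O(\theta)\big)\zeta^{n-k}.
\]
Fix $j\in\{1,\dots,n-1\}$ and substitute $\zeta=\theta^j\omega$. The exponent $k(k+1)/2+j(n-k)$ of $\theta$ is smallest exactly at $k=j-1$ and $k=j$. After division by that power of $\theta$, the polynomial converges, as $\theta\to0$, to
\[
(-1)^{j-1}\omega^{n-j}\,(m_{j-1}\omega-m_j).
\]
This limit changes sign at $\omega=m_j/m_{j-1}\ne0$. Hence $\Gamma_\theta$ has a real eigenvalue $\theta^j(m_j/m_{j-1}+o(1))$. For small $\theta$, these $n-1$ eigenvalues are distinct and nonzero, and the remaining eigenvalue is $0$.
\end{proof}

\end{document}
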